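# Annotator Diversity in Multiclass Label Correction with an Additive Noise Transition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels can be corrected with a noise transition model whose logits add an annotator effect to a true-class effect. We ask when a diverse crowd in this model can be replaced by equally many independent copies of one annotator. For $K$ classes, the general theory of decentralized detection guarantees only that $K(K-1)/2$ annotator types attain the best error exponent. We show that the answer is decided by the signs of the *inverse* transition matrix. If its off-diagonal entries are negative, every large crowd with transition probabilities bounded away from zero has Bayes error at least that of copies of an explicit *mean annotator*. This inequality has no remainder term and holds for all class priors at once. If the inverse is not an M-matrix under any renaming of the answers, some crowds of every even size admit no such replacement. Diversity can then improve the error exponent by an unbounded factor, and $K-1$ is the smallest number of types that always comes within a bounded factor of the optimum.

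## 1 Introduction

Crowdsourcing provides several noisy labels for an instance, and a standard way to aggregate them is to assign each annotator a noise transition matrix [1]. Guo, Wang and Yi [2] let these matrices depend on the instance through the sum of two logit vectors, one for the annotator and one for the true class. They infer the true label by pairwise likelihood ratio tests (LRTs) and, building on [3], bound the Bayes error for an arbitrary class prior. At a fixed instance their model has the biased-choice form of Luce [4]: the annotators share one pattern of class confusions and differ in their preferences among the answers. One might expect such differences to help, since an annotator who favors two answers is better at separating the corresponding classes. Whether they do is not addressed in [2].

Related questions arise in decentralized detection. For two hypotheses, identical sensors attain the best error exponent [5]. They can be suboptimal in finite networks [6], although two Gaussian sensors may use the same threshold [7]. For $K\ge3$ hypotheses even the statement about exponents fails in general, and Tsitsiklis [5] shows that $K(K-1)/2$ types suffice. The closest exact result comes from differential privacy. When $K=2$, the matrices of [2] are the generalized randomized responses of Dong, Durfee and Rogers [8], who prove that equal parameters maximize the privacy loss of a nonadaptive composition. We regard the two-class case as theirs, and we borrow their idea of averaging two parameters at a time. With more classes the averaged annotator need not exist, and when it exists it can be worse than the pair it replaces.

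In this paper, we **characterize the multiclass confusion patterns for which copies of one annotator can replace a diverse crowd**. Our contributions are as follows. (1) We define the mean annotator and give a sign condition that ensures its existence (Section 3.1). (2) Under the strict form of this condition, we prove an exact comparison of Bayes errors for large crowds, uniformly over priors, and we prove a converse (Section 3.2). (3) We show that the condition reduces the $K(K-1)/2$ types of [5] to one, and determine how many types are needed for a bounded loss without it (Section 3.3). Examples appear in Section 4, and all proofs are in the supplement.

## 2 Problem Setup

**Objective and data.** Fix an instance $\mathbf x$ with unobserved label $\mathrm y\in[K]=\{1,\dots,K\}$, where $K\ge2$. The answers $\tilde{\mathrm y}^{(1)},\dots,\tilde{\mathrm y}^{(R)}\in[K]$ are independent given $(\mathbf x,\mathrm y)$. In [2], row $k$ of the transition matrix of annotator $r$ is the softmax of $\mathbf A^{(r)}\psi_1(\mathbf x)+\mathbf B^{(k)}\psi_2(\mathbf x)$. Writing $\alpha_r$ and $\beta_k$ for the entrywise exponentials of the two summands gives

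$$\tau^{(r)}_{kl}=\frac{\beta_{kl}\,\alpha_{rl}}{z_{rk}},\qquad z_r=\beta\alpha_r. \tag{1}$$

The positive matrix $\beta$, with rows $\beta_k$, is fixed and assumed invertible throughout. An *annotator* is a vector $\alpha\in(0,\infty)^K$, taken up to scale, and a *crowd* is a list $\alpha_{1:R}$ of annotators. We write $\alpha^{\times R}$ for $R$ independently answering copies of $\alpha$. For a class prior $\pi$, our object of study is the Bayes error

$$\Re(\pi;\alpha_{1:R})=1-\sum_{\tilde y\in[K]^R}\max_k\ \pi_k\prod_{r=1}^R\tau^{(r)}_{k,\tilde y_r}. \tag{2}$$

**Notation.** Products, powers and logarithms of vectors are entrywise, except that $u^n=\prod_l u_l^{n_l}$ for a vector of counts $n$. The probability simplex is $\mathcal S$, its vertices are $e_1,\dots,e_K$, and $\mathcal V=\{b\in\mathbb R^K:\sum_l b_l=0\}$. For distinct classes $g,g'$ that are clear from the context, we put

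$$v=\log(\beta_{g'}/\beta_g),\qquad u(\lambda)=\beta_g\,e^{\lambda v}\quad(\lambda\in\mathbb R).$$

## 3 Main Results

### 3.1 The mean annotator

**Label correction from vote counts.** Let $n_l$ be the number of annotators who answer $l$, and let $\bar z=(\prod_r z_r)^{1/R}$. By (1),

$$\prod_r\tau^{(r)}_{k,\tilde y_r}=\frac{\beta_k^{\,n}}{\bar z_k^{\,R}}\prod_r\alpha_{r,\tilde y_r}. \tag{3}$$

As in the Rasch model [9], the counts are sufficient. Moreover, the pairwise LRTs depend on the crowd only through $\bar z$. Setting $M=\beta^{-1}$, we therefore define the *mean annotator* by

$$\bar\alpha=M\bar z,$$

provided that this vector is positive, and denote its transition matrix by $\bar\tau$. The crowds $\alpha_{1:R}$ and $\bar\alpha^{\times R}$ lead to the same label correction rule, but produce the counts with different probabilities.

**The sign condition.** For every annotator, $\tau^{-1}=\mathrm{diag}(\alpha)^{-1}M\,\mathrm{diag}(z)$. The following conditions can thus be checked on any one transition matrix.

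- **(M)** Every row of $M$ has exactly one positive entry.
- **(M⁺)** Condition (M) holds, and $M$ has no zero entry.

Since $M\beta=\beta M=I$, every row and every column of $M$ contains a positive entry. Under (M), we can therefore rename the answers so that the positive entries lie on the diagonal. This does not change (2), and we always do so. Condition (M) then says that $\beta$ is an *inverse M-matrix* [10]. It guarantees that $\bar\alpha$ is positive (Lemma 1).

### 3.2 Exact comparison of Bayes errors

**Theorem 1.**

*(a) Suppose (M⁺) holds, and let $\varsigma>0$. There is $R_0=R_0(\beta,\varsigma)$ such that every crowd of $R\ge R_0$ annotators whose transition probabilities are at least $\varsigma$ satisfies*

$$\Re(\pi;\bar\alpha^{\times R})\le\Re(\pi;\alpha_{1:R})\qquad\text{for every prior }\pi. \tag{4}$$

*The inequality is strict if $\min_k\pi_k\ge\varsigma$ and the annotators are not all equal.*

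*(b) Suppose (M) fails. There are annotators $\alpha_+,\alpha_-$ and $\epsilon>0$ with the following property. For every $m\ge1$, every annotator $\alpha$ and every $R\le2m(1+\epsilon)$, some prior satisfies*

$$\Re(\pi;\alpha_+^{\times m},\alpha_-^{\times m})<\Re(\pi;\alpha^{\times R}).$$

*Remark 1.* If $M$ has no zero entry, exactly one of the two parts applies. The threshold $R_0$ does not depend on $\pi$. This matters in [2], where the prior is supplied by a classifier and can be arbitrarily confident. Some threshold is necessary, as Section 4 shows.

### 3.3 Error exponents and the number of annotator types

The best Chernoff exponent available to crowds with at most $q$ types is

$$E_q=\sup\ \min_{g\ne g'}\ \max_{0\le\lambda\le1}\ -\sum_{j=1}^q\rho_j\log\sum_l\big(\tau^{(j)}_{gl}\big)^{1-\lambda}\big(\tau^{(j)}_{g'l}\big)^{\lambda},$$

where the supremum is over annotators $\alpha_1,\dots,\alpha_q$ and proportions $\rho_1,\dots,\rho_q$. Let $E_\infty=\sup_qE_q$.

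**Theorem 2.**

*(a) Under (M), $E_1=E_\infty$. More precisely, every crowd satisfies*

$$\Big\{\sum_l\bar\tau_{gl}^{1-\lambda}\bar\tau_{g'l}^{\lambda}\Big\}^R\le\prod_{r=1}^R\sum_l\big(\tau^{(r)}_{gl}\big)^{1-\lambda}\big(\tau^{(r)}_{g'l}\big)^{\lambda}\qquad(g\ne g',\ 0\le\lambda\le1). \tag{5}$$

*(b) For every $\beta$, $E_{K-1}\ge E_\infty/\{3(K-1)^3\}$.*

*(c) For every $K\ge3$, the ratio $E_{K-1}/E_{K-2}$ is unbounded over $\beta$. This remains so among models containing an annotator with accuracy at least $0.99$ on every class.*

*Remark 2.* The upper bound in [2, Theorem 2] depends on the crowd through the right side of (5). Under (M), passing to the mean annotator never worsens that bound, whatever the crowd size, prior or LRT threshold.

**Other losses.** One crowd *simulates* another if a randomized map, not depending on the true class, turns the answers of the first into answers distributed exactly as those of the second. The first is then at least as useful for every loss, including losses that allow abstention. Combining our inequalities with the large-sample majorization theorem of [11], which extends [12], gives a criterion valid for every invertible $\beta$.

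**Corollary 3.** *Condition (M) holds if and only if the following is true. For every crowd $\alpha_{1:R}$ and every $\epsilon>0$, there is an annotator of which $\lfloor(1+\epsilon)mR\rfloor$ copies simulate $m$ independent copies of the crowd, for all large $m$. Under (M), the mean annotator has this property.*

## 4 Examples

**Patterns satisfying (M⁺).** Suppose some annotator recognizes class $k$ with probability $p_k\in(0,1)$ and otherwise guesses from a fixed positive distribution. The Sherman–Morrison formula gives (M⁺), and symmetric noise is a special case. The condition also holds for $(1-\epsilon)I+\epsilon P$ when $P$ is a positive stochastic matrix and $\epsilon>0$ is small.

Class hierarchies give a third example. Suppose $\beta$ is symmetric and positive, $\beta_{kl}\ge\min(\beta_{kj},\beta_{jl})$ for all $j,k,l$, and $\beta_{kk}>\beta_{kl}$ for $l\ne k$. Such strictly ultrametric matrices satisfy (M⁺) by [13].

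**A pattern violating (M).** For $K=3$, we have $(\tau^{-1})_{13}=(\tau_{12}\tau_{23}-\tau_{13}\tau_{22})/\det\tau$. Consider ordinal noise with rows $(.80,.19,.01)$, $(.10,.80,.10)$ and $(.01,.19,.80)$. The first row of its inverse has two positive entries, because the extreme grades are confused too rarely.

**A small crowd violating (4).** Take $K=6$ and $\beta=I+\mathbf 1\mathbf 1^\top$, which satisfies (M⁺). Let

$$\alpha_1=(1,1,1,\epsilon,\epsilon,\epsilon),\qquad\alpha_2=(\epsilon,\epsilon,\epsilon,1,1,1),\qquad\pi=(2,2,2,1,1,1)/9.$$

The mean annotator is proportional to $\mathbf 1$, and two copies of it have Bayes accuracy

$$\frac{3\cdot8+24\cdot4+3\cdot4+6\cdot2}{9\cdot49}=\frac{16}{49}.$$

As $\epsilon\to0$, the accuracy of the original pair tends to $9\cdot4/(9\cdot12)=1/3$, which is larger.

## 5 Conclusion

In the additive noise transition model, the value of diversity is governed by the signs of the inverse transition matrix. For know-or-guess and hierarchical confusions, copies of the mean annotator are at least as accurate as any large crowd with transition probabilities bounded below, under every prior. Outside the inverse M-matrices this fails, and $K-1$ different annotators may be needed to approach the best exponent within a bounded factor.

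## Limitations and Extensions

Our proof gives no explicit value of $R_0$, and we do not know whether (4) extends to inverse M-matrices whose inverses have zero entries. The priors in Theorem 1(b) are highly unbalanced and depend on the competing annotator, so failure of (M) need not imply a gain at a given prior. The comparison is made at each instance with known matrices. The mean annotator need not be a member of the crowd, and its logits need not be linear in $\psi_1(\mathbf x)$.

# Supplemental Materials

Section A collects the consequences of the sign conditions and the estimates for vote counts. Section B proves Theorem 1, Theorem 2 and Corollary 3.

## A Preliminaries

### A.1 Geometric means

For $u\in\mathbb R^K$, let $c_j(u)=\sum_lu_lM_{lj}$. Then

$$c_j(\beta_k)=\mathbf 1(j=k),\qquad\langle\alpha,u\rangle=\sum_jc_j(u)z_j\quad\text{when }z=\beta\alpha. \tag{6}$$

Let $\mathcal S^-$ be the set of vectors that sum to one and have exactly one positive entry. For $s\in\mathcal S\cup\mathcal S^-$, define $f_s(\tau)=\sum_l\prod_k\tau_{kl}^{s_k}$. The next lemma uses the classical argument that geometric means of superharmonic functions are superharmonic; see [10] for the potential theory of inverse M-matrices.

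**Lemma 1.** *Assume (M).*

*(i) $\bar\alpha$ is positive, and $\bar\tau_{ll}\ge R^{-1}\sum_r\tau^{(r)}_{ll}$ for every $l$.*

*(ii) $f_s(\bar\tau)^R\le\prod_rf_s(\tau^{(r)})$ for $s\in\mathcal S$. The reverse inequality holds for $s\in\mathcal S^-$.*

*Proof.* The function $\alpha_l/z_l=M_{ll}-\sum_{j\ne l}|M_{lj}|z_j/z_l$ is concave in $\log z$. Since $\tau_{ll}=\beta_{ll}\alpha_l/z_l$, Jensen's inequality gives (i).

For (ii), let $u_l=\prod_k\beta_{kl}^{s_k}$. The function

$$\chi_j(s)=\frac{c_j(u)}{u_j}=M_{jj}-\sum_{l\ne j}|M_{lj}|\prod_k(\beta_{kl}/\beta_{kj})^{s_k} \tag{7}$$

is concave, and $\chi_j(e_k)=\mathbf 1(j=k)/\beta_{jj}$. Hence all $c_j(u)\ge0$ when $s\in\mathcal S$. If $s\in\mathcal S^-$ and $s_k>0$, then $e_k=(s+\sum_{i\ne k}|s_i|e_i)/s_k$ is a convex combination, so $c_j(u)\le0$ for $j\ne k$. By (6),

$$\log f_s(\tau)=\log\sum_jc_j(u)z_j-\langle s,\log z\rangle.$$

This is convex in $\log z$ in the first case. In the second it is concave, because its first term equals $\log z_k+\log\{c_k(u)-\sum_{j\ne k}|c_j(u)|z_j/z_k\}$. Apply Jensen's inequality again. $\square$

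**Lemma 2.** *Assume (M⁺), and let $g\ne g'$. The vector $v$ has its unique minimum at $g$ and its unique maximum at $g'$. There are positive continuous functions $\gamma_j$ on $\mathbb R$ such that, at $u=u(\lambda)$,*

$$c_g=(1-\lambda)\gamma_g(\lambda),\qquad c_{g'}=\lambda\gamma_{g'}(\lambda),\qquad c_j=\lambda(1-\lambda)\gamma_j(\lambda)\quad(j\ne g,g').$$

*Proof.* Along $s=(1-\lambda)e_g+\lambda e_{g'}$, formula (7) becomes

$$\chi_j(\lambda)=M_{jj}-\sum_{l\ne j}|M_{lj}|(\beta_{gl}/\beta_{gj})e^{\lambda(v_l-v_j)}.$$

Since $\beta$ is invertible, $v$ is not constant, and so $\chi_j''<0$. If $j$ maximizes $v$, then $\chi_j'>0$ everywhere. Thus $\chi_j(1)>\chi_j(0)\ge0$, which forces $j=g'$. Likewise a minimizer must be $g$, and $\chi_g'<0$. Finally, $\chi_g(1)=\chi_{g'}(0)=0$, while every other $\chi_j$ vanishes at both $0$ and $1$. These zeros are simple and there are no others. $\square$

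### A.2 Averaging two annotators

In Sections A.2, A.3 and B.1 we assume (M⁺). Let

$$\mathcal A=\Big\{\alpha:\ \min_l\tau_{ll}\ge\varsigma,\ \prod_kz_k=1\Big\}.$$

This set is closed under taking mean annotators, by Lemma 1. It is a compact subset of $(0,\infty)^K$, since $\beta_{ll}\alpha_l\ge\varsigma\beta_{lj}\alpha_j$ bounds all ratios $\alpha_l/\alpha_j$ below by some $\rho_0>0$.

For distinct $\alpha,\alpha'\in\mathcal A$ with mean annotator $\bar\alpha$, put $t=\frac12\log(z/z')\in\mathcal V\setminus\{0\}$ and $y_j=c_j(u)\bar z_j$. By (6),

$$\langle\alpha,u\rangle\langle\alpha',u\rangle-\langle\bar\alpha,u\rangle^2=\sum_{i,j}y_iy_j\{\cosh(t_i-t_j)-1\}. \tag{8}$$

Divide this quadratic form by $\|t\|^2$, and let $\mathcal Q$ be the closure of the set of resulting forms. It is compact. We write its elements as $Q(u)=\sum_{l,l'}Q_{ll'}u_lu_{l'}$ with symmetric coefficients.

**Lemma 3.** *Every $Q\in\mathcal Q$ satisfies $Q(\beta_k)=0$ and $Q_{kk}<0$ for all $k$. For $g\ne g'$, the ratio $Q(u(\lambda))/\{\lambda(1-\lambda)\}$ extends to a positive continuous function on $\mathbb R$.*

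*Proof.* Put $F(\theta)=\sum_jy_je^{\theta t_j}$. Each $Q\in\mathcal Q$ is a positive multiple of

$$F(1)F(-1)-F(0)^2\qquad\text{or}\qquad F(0)F''(0)-F'(0)^2 \tag{9}$$

for some nonconstant $t$. The second form arises when the two annotators converge to each other. For nonzero $u\ge0$ we have $F(0)>0$, and in the first case also $F(\pm1)>0$. In both cases $Q=\sum_{i<j}C_{ij}c_ic_j$, where $C_{ij}=C_{ji}\ge0$ is positive whenever $t_i\ne t_j$. This gives $Q(\beta_k)=0$ and, by Lemma 2, the continuous extension.

For $\lambda\in[0,1]$, every term $c_ic_j/\{\lambda(1-\lambda)\}$ is nonnegative. The terms involving $g$ are positive if $\lambda<1$, and those involving $g'$ are positive if $\lambda>0$. Each index occurs in some positive $C_{ij}$, so the ratio is positive on $[0,1]$.

Now let $u=e_k$, or $u=u(\lambda)$ with $\lambda\notin[0,1]$. Exactly one $c_i(u)$ is positive and the others are negative. Adding a constant to $t$ does not change (9), so we may take $t_i=0$. Then $F''<0$ everywhere, and both expressions in (9) are negative. This proves the remaining claims. $\square$

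### A.3 Estimates for vote counts

Consider a sequence of crowds in $\mathcal A$ with sizes $N\to\infty$, whose empirical distributions converge to a probability measure $\varrho$. Define

$$\prod_{r=1}^N\langle\alpha_r,u\rangle=\sum_na_nu^n,\qquad\Lambda(b)=\int\log\langle\alpha,e^b\rangle\,d\varrho(\alpha),\qquad H(\nu)=\inf_{b\in\mathcal V}\{\Lambda(b)-\langle b,\nu\rangle\}.$$

**Lemma 4.**

*(i) $H$ is finite, concave and upper semicontinuous on $\mathcal S$. In the interior it is smooth and strictly concave, with gradient $-b(\nu)$, where $b(\nu)$ attains the infimum. Its derivative from a boundary point toward an interior point is $+\infty$.*

*(ii) If $n/N\to\nu$, then $\limsup N^{-1}\log a_n\le H(\nu)$.*

*(iii) If moreover $\nu$ is interior, then $N^{-1}\log a_n\to H(\nu)$, and $a_{n+\xi}/a_n\to e^{-\langle b(\nu),\xi\rangle}$ for each fixed $\xi\in\mathcal V\cap\mathbb Z^K$.*

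*(iv) $(n_j+1)\,a_{n+e_j-e_g}\ge\rho_0\,n_g\,a_n$ whenever $j\ne g$ and $n_g\ge1$.*

*Proof.* (i) We have $\Lambda(b)=\max_lb_l+O(1)$, the Hessian of $\Lambda$ is positive definite on $\mathcal V$, and $\nabla\Lambda$ takes values in the interior of $\mathcal S$. Thus the infimum is finite on $\mathcal S$ and is attained exactly at interior points. The first two assertions follow by Legendre duality. At a boundary point $H$ has no supergradient, which forces infinite inward derivatives [14, Theorem 23.3].

(ii) Define $\Lambda_N$ using the empirical distribution. Then $a_n\le\exp\{N\Lambda_N(b)-\langle b,n\rangle\}$ for every $b$, and $\Lambda_N\to\Lambda$ locally uniformly.

(iii) Choose $b_N\in\mathcal V$ with $\nabla\Lambda_N(b_N)=n/N$, so that $b_N\to b(\nu)$. Let $X$ be the count vector of independent answers with probabilities proportional to $\alpha_re^{b_N}$. Then $\mathbb EX=n$ and

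$$a_{n+\xi}=\exp\{N\Lambda_N(b_N)-\langle b_N,n+\xi\rangle\}\,\mathbb P(X=n+\xi).$$

The answer probabilities are bounded below. Hence the characteristic function of $(X_1,\dots,X_{K-1})$ has modulus at most $e^{-cN\|\theta\|^2}$ on the period cube centered at zero, for some $c>0$. The covariance of this vector, divided by $N$, has a positive definite limit. By Fourier inversion, the central limit theorem and dominated convergence, $N^{(K-1)/2}\mathbb P(X=n+\xi)$ tends to a positive constant independent of $\xi$.

(iv) Changing a marked answer from $g$ to $j$ is a bijection between two sets: answer lists with counts $n$ and one marked $g$, and answer lists with counts $n+e_j-e_g$ and one marked $j$. It multiplies each weight by at least $\rho_0$. $\square$

## B Proofs

### B.1 Proof of Theorem 1(a)

We prove that, for large $R$, replacing two distinct members of a crowd in $\mathcal A$ by two copies of their mean annotator never increases the Bayes error, and decreases it if $\min_k\pi_k\ge\varsigma$. This suffices. Indeed, a replacement preserves $\bar z$ and reduces $\sum_r\|\log z_r-\log\bar z\|^2$ by half the squared distance between the two vectors $\log z_r$ involved. Repeatedly replacing a farthest pair therefore converges to $\bar\alpha^{\times R}$, and (2) is continuous.

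Let $N=R-2$, and let $a_n$ be the coefficients for the $N$ unchanged annotators. Put $w_k=\pi_k/\prod_{r=1}^Rz_{rk}$ and $P_k(n)=w_k\beta_k^{\,n}$. By (2), (3) and (8), the error after the replacement minus the error before it equals $\|t\|^2\Delta$, where

$$\Delta=\sum_n\Delta_n,\qquad\Delta_n=a_n\sum_{l,l'}Q_{ll'}\max_kP_k(n+e_l+e_{l'}),\qquad Q\in\mathcal Q.$$

Suppose the claim fails along a sequence $N\to\infty$. We may assume either that $\Delta>0$ throughout, or that $\Delta=0$ and $\min_k\pi_k\ge\varsigma$ throughout. By continuity we may take all priors positive. Pass to a subsequence along which the empirical distributions converge, $Q\to Q^*$, and $N^{-1}\log w_k\to\omega_k\in[-\infty,\infty)$. At least one $\omega_k$ is finite. Define

$$L_k(\nu)=\omega_k+\langle\log\beta_k,\nu\rangle,\qquad\Phi=H+\max_kL_k.$$

Let $\mathcal W(\nu)$ be the set of classes maximizing $L_k(\nu)$, and let $\mathcal T=\{\nu\in\mathcal S:|\mathcal W(\nu)|\ge2\}$ be the closed set of ties.

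Because $Q(\beta_k)=0$, the term $\Delta_n$ vanishes if one class attains the maximum for all $l,l'$. Consequently, for a constant $C$,

$$|\Delta_n|\le Ca_n\max_kP_k(n),\quad\text{and all limit points of }n/N\text{ with }\Delta_n\ne0\text{ lie in }\mathcal T. \tag{10}$$

Lemma 2 also gives

$$L_k(e_k)>L_i(e_k)\quad\text{whenever }i,k\in\mathcal W(\nu),\ i\ne k,\ \nu\ne e_k. \tag{11}$$

Call a vertex $e_g$ *exceptional* if $\mathcal W(e_g)=\{g,g'\}$ for some $g'\ne g$. Such a vertex is isolated in $\mathcal T$, because $L_{g'}-L_g$ has its unique minimum there. Removing the exceptional vertices from $\mathcal T$ leaves a compact set $\mathcal T^\circ$.

**Step 1. Exceptional vertices contribute at most zero.** Let $\mathcal U$ be a small neighborhood of an exceptional vertex $e_g$. For $n/N\in\mathcal U$ and large $N$, only $g$ and $g'$ compete in the maximum. Put

$$\delta_l=v_l-v_g,\qquad d(n)=\log\{P_g(n)/P_{g'}(n)\}-2v_g.$$

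Subtracting $P_{g'}$ from the maximum does not change $\Delta_n$, so

$$\Delta_n=a_nP_{g'}(n)\,\phi(d(n)),\qquad\phi(d)=\sum_{l,l'}Q_{ll'}\beta_{g'l}\beta_{g'l'}\big(e^{d-\delta_l-\delta_{l'}}-1\big)_+.$$

The function $\phi$ vanishes for $d\le0$. It also vanishes for $d\ge D=2\max_l\delta_l$, since $Q(\beta_g)=Q(\beta_{g'})=0$. Let $j$ attain $\delta=\min_{l\ne g}\delta_l>0$. On $[0,\delta]$ we have $\phi(d)=Q_{gg}\beta_{g'g}^2(e^d-1)$. By Lemma 3 and compactness of $\mathcal Q$, there are $\eta,c>0$ independent of $N$ such that

$$\phi\le0\ \text{ on }(-\infty,\delta+\eta],\qquad\phi\le-c\ \text{ on }[\eta,\delta+\eta].$$

If $\Delta_n>0$, then $\delta+\eta<d(n)<D$. Moving one vote from $g$ to $j$ lowers $d$ by $\delta$. After at least one and at most $D/\delta$ moves we reach $n'$ with $d(n')\in(\eta,\delta+\eta]$.

By (10), $n/N\to e_g$ uniformly over these $n$. The moves are therefore possible, $n'/N\in\mathcal U$, and Lemma 4(iv) gives $a_{n'}/a_n\to\infty$ uniformly. Since $\phi$ is bounded and $P_{g'}(n')/P_{g'}(n)$ is bounded below, $-\Delta_{n'}/\Delta_n\to\infty$ uniformly. Each $n'$ arises from at most $D/\delta$ vectors $n$. Hence $\sum_{n/N\in\mathcal U}\Delta_n\le0$ for large $N$.

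**Step 2. Locating the dominant ties.** The set $\mathcal T^\circ$ is nonempty. If $\Delta>0$, this follows from (10) and Step 1. If $\min_k\pi_k\ge\varsigma$, then $\omega_k=-\Lambda(\log\beta_k)$. By strict convexity, $k$ is then the only element of $\mathcal W$ at the interior point $\nabla\Lambda(\log\beta_k)$. Since this holds for each $k$, there is an interior tie.

Let $\Phi^*=\max_{\mathcal T^\circ}\Phi$, let $\nu$ be any maximizer, and write $\mathcal W=\mathcal W(\nu)$.

*The point $\nu$ is interior.* As $\nu$ is not exceptional, at least two classes $k\in\mathcal W$ have $\nu\ne e_k$. By (11), each is the unique maximizer of $L_i$ over $i\in\mathcal W$ near its own vertex. By connectedness, this maximum is attained at least twice at some interior point $\nu'$. For small $\theta>0$, the points $\nu+\theta(\nu'-\nu)$ then lie in $\mathcal T^\circ$. If $\nu$ were on the boundary, they would have larger $\Phi$ by Lemma 4(i).

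*Only two classes tie at $\nu$.* For $k\in\mathcal W$, let $x_k$ be the orthogonal projection of $\log\beta_k-b(\nu)$ onto $\mathcal V$. By (11), $x_k$ is the unique maximizer of $\langle\cdot,e_k-\nu\rangle$ among these points. If $|\mathcal W|\ge3$, they are therefore not collinear, and the polytope $\mathrm{conv}(\{0\}\cup\{x_k\})$ has dimension at least two. Take a facet that does not contain $0$, with outer normal $\xi\in\mathcal V$. Then $\max_{k\in\mathcal W}\langle x_k,\xi\rangle$ is positive and is attained at least twice. Moving slightly from $\nu$ along $\xi$ stays in $\mathcal T^\circ$ and increases $\Phi$, a contradiction.

Thus $\mathcal W=\{g,g'\}$, and $\nu$ locally maximizes $H+L_g$ subject to $L_g=L_{g'}$. Lagrange's condition gives $\lambda\in\mathbb R$ with

$$e^{b(\nu)}\propto u(\lambda). \tag{12}$$

By Lemma 4(i), $\nu$ is the unique maximizer over $\mathcal S$ of $H+(1-\lambda)L_g+\lambda L_{g'}$, with value $\Phi^*$. In particular, each pair of classes yields at most one maximizer of $\Phi$ on $\mathcal T^\circ$.

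**Step 3. Dominant ties contribute negatively.** Fix such a maximizer $\nu$ and a small neighborhood $\mathcal U$ on which only $g,g'$ compete. Put

$$\ell(n)=\log\{P_{g'}(n)/P_g(n)\},\qquad p_n=a_nP_g(n)^{1-\lambda}P_{g'}(n)^\lambda.$$

For $n/N\in\mathcal U$ and large $N$,

$$\Delta_n=p_n\,e^{-\lambda\ell(n)}\,\Psi_Q(\ell(n)),\qquad\Psi_Q(y)=\sum_{l,l'}Q_{ll'}\beta_{gl}\beta_{gl'}\max\big(1,e^{y+v_l+v_{l'}}\big).$$

The functions $\Psi_Q$ are continuous, vanish outside a common compact interval, and converge uniformly to $\Psi_{Q^*}$.

Let $T=v_{g'}-v_g>0$, and let $\kappa_N$ be the sum of $p_n$ over $n/N\in\mathcal U$ with $\ell(n)\in[0,T)$. Any sequence with $n/N\to\nu$ has $\ell(n)=o(N)$, so moving $o(N)$ votes between $g$ and $g'$ brings $\ell(n)$ into $[0,T)$. Lemma 4(ii) and (iii) therefore give $\kappa_N=e^{N\Phi^*+o(N)}$. Define measures on $\mathbb R$ by

$$\mu_N(B)=\kappa_N^{-1}\sum_{n/N\in\mathcal U}p_n\,\mathbf 1\{\ell(n)\in B\}.$$

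By Lemma 4(ii) and the uniqueness stated after (12), the vectors with $\|n/N-\nu\|>\eta$ carry total mass $o(1)$ for each fixed $\eta>0$. The same then holds for some sequence $\eta_N\to0$. For the other vectors, Lemma 4(iii) and (12) give $p_{n+e_l-e_{l'}}/p_n\to1$ uniformly. Hence, uniformly in Borel sets $B$,

$$\mu_N(B+v_l-v_{l'})\ge(1-o(1))\,\mu_N(B)-o(1)\qquad\text{for all }l,l'.$$

Applying this with the shifts $\pm T$, and using $\mu_N([0,T))=1$, shows that the $\mu_N$ are bounded on compact sets. A subsequence thus converges vaguely to a nonzero, locally finite measure $\mu$ that is invariant under every shift $v_l-v_{l'}$. Along it,

$$\kappa_N^{-1}\sum_{n/N\in\mathcal U}\Delta_n\longrightarrow J(\lambda),\qquad J(\sigma)=\int\Psi_{Q^*}(y)\,e^{-\sigma y}\,d\mu(y).$$

We show that the continuous function $J$ is negative everywhere. For $\sigma\notin\{0,1\}$, set

$$h_\sigma(y)=\begin{cases}(1-e^y)_+,&\sigma<0,\\-\min(1,e^y),&0<\sigma<1,\\(e^y-1)_+,&\sigma>1.\end{cases}$$

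Each of these differs from $\max(1,e^y)$ by a linear combination of $1$ and $e^y$. Since $Q^*(\beta_g)=Q^*(\beta_{g'})=0$, it may replace that maximum in $\Psi_{Q^*}$. Also, $h_\sigma(y)e^{-\sigma y}$ decays exponentially in both directions, so it is integrable against a locally finite periodic measure. By invariance, translating $\mu$ by $v_l+v_{l'}$ gives one measure $\tilde\mu$, independent of $l,l'$. Therefore

$$J(\sigma)=Q^*(u(\sigma))\int h_\sigma(y)\,e^{-\sigma y}\,d\tilde\mu(y).$$

For $\sigma\notin[0,1]$, the integral is positive and the first factor is negative by Lemma 3. For $0<\sigma<1$, summing over the periods of $\tilde\mu$ bounds the integral above by $-c\{1/\sigma+1/(1-\sigma)\}$, with $c>0$ independent of $\sigma$. Hence

$$J(\sigma)\le-c\,\frac{Q^*(u(\sigma))}{\sigma(1-\sigma)}\qquad(0<\sigma<1).$$

Lemma 3 and continuity show that $J<0$ on $[0,1]$, endpoints included.

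**Step 4. Conclusion.** Choose disjoint neighborhoods of the finitely many maximizers and exceptional vertices, and pass to a common subsequence. Each maximizer contributes $-e^{N\Phi^*+o(N)}$ to $\Delta$, and each exceptional vertex contributes at most zero. On the rest of $\mathcal T$, upper semicontinuity gives $\Phi\le\Phi^*-2\eta$ for some $\eta>0$. By (10) and Lemma 4(ii), the polynomially many remaining terms have total absolute value at most $e^{N(\Phi^*-\eta)}$ for large $N$. Thus $\Delta<0$ eventually, a contradiction. $\square$

### B.2 Proof of Theorem 1(b)

Some row $l$ of $M$ has two positive entries. Take $\alpha$ with $\alpha_l=0$ and all other entries positive, and let $z=\beta\alpha$. Choose $t\ne0$, supported on the positions of those two entries, with $\sum_kM_{lk}z_kt_k=0$. For small $\eta>0$, put $z_\pm=z(1\pm\eta t)$. The vectors $\alpha_\pm=Mz_\pm$ vanish at $l$ and are positive elsewhere, whereas $\bar z=\sqrt{z_+z_-}$ satisfies

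$$(M\bar z)_l=\sum_kM_{lk}z_k\Big(\sqrt{1-\eta^2t_k^2}-1\Big)<0.$$

Increase the $l$th entries of $\alpha_\pm$ slightly. We obtain two annotators for which $\bar z$ still lies outside the closed cone $\beta[0,\infty)^K$.

For any positive vector $z$, define

$$D_{gg'}(z)=\max_l\log(\beta_{g'l}/\beta_{gl})+\log(z_g/z_{g'}).$$

The cone is compact up to scale and contains no positive multiple of $\bar z$. Hence there is $\delta>0$ such that every annotator $\alpha$ has a pair $g\ne g'$ with $0\le D_{gg'}(\beta\alpha)\le D_{gg'}(\bar z)-\delta$. Choose $\epsilon>0$ with $\epsilon\max_{g,g'}D_{gg'}(\bar z)<\delta$. For $R\le2m(1+\epsilon)$,

$$R\,D_{gg'}(\beta\alpha)<2m\,D_{gg'}(\bar z).$$

By (3), the two sides are the largest log-likelihood ratios of $g'$ against $g$ for $\alpha^{\times R}$ and for the diverse crowd, respectively. Take a prior supported on $\{g,g'\}$ with $\log(\pi_g/\pi_{g'})$ strictly between them. With the copies, the Bayes rule always selects $g$ and has error $\pi_{g'}$. With the diverse crowd, some outcome strictly favors $g'$, so the error is smaller. $\square$

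### B.3 Proof of Theorem 2

**Part (a).** Apply Lemma 1(ii) with $s=(1-\lambda)e_g+\lambda e_{g'}$. The proof of that lemma applies unchanged to weighted geometric means, which gives $E_q\le E_1$.

**Part (b).** Let $h>0$ be the minimum of $\max_lv_l-\min_lv_l$ over pairs $g\ne g'$, and put $y=h/4$. For a minimizing pair and any annotator, consider $\Gamma(\lambda)=\log\sum_l\tau_{gl}^{1-\lambda}\tau_{g'l}^\lambda$. It vanishes at $0$ and $1$. Its first two derivatives are the mean and variance of a variable with range $h$, so $0\le\Gamma''\le h^2/4$ and $\int_0^1\Gamma''\le h$. Thus $-\Gamma\le\min(h^2/32,h/4)$ on $[0,1]$, and

$$E_\infty\le\min(y^2,y).$$

Given any set of at least two classes, there are answers $l,l'$ for which the numbers $\log(\beta_{kl}/\beta_{kl'})$ have range at least $h$ on that set. They contain a gap of length at least $h/(K-1)$. Consider a limiting annotator who uses only $l$ and $l'$, with even odds at the middle of the gap. For classes on opposite sides of the gap,

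$$\sum_i\sqrt{\tau_{gi}\tau_{g'i}}\le1/\cosh\{y/(K-1)\}.$$

Splitting recursively produces $K-1$ such annotators, and every pair of classes is separated by one of them. Use equal proportions and approximate them by positive vectors. Since $\log\cosh w\ge\frac13\min(w^2,w)$ for $w\ge0$,

$$E_{K-1}\ge\frac{\log\cosh\{y/(K-1)\}}{K-1}\ge\frac{\min(y^2,y)}{3(K-1)^3}.$$

**Part (c).** Let $\theta=100K$ and let $\zeta$ be large. For $l<K$, set $\beta_{kl}=\theta$ if $k=l$ and $\beta_{kl}=1$ otherwise. Set $\beta_{kK}=\zeta^{2k}$. The coefficient of $\zeta^{2K}$ in $\det\beta$ is nonzero, so $\beta$ is invertible for large $\zeta$.

For $j\in[K-1]$, let $\alpha_j=(1,\dots,1,\zeta^{-2j-1})$. This annotator answers $K$ with probability $O(1/\zeta)$ under classes $k\le j$, and with probability $1-O(1/\zeta)$ under classes $k>j$. Equal proportions and $\lambda=1/2$ give

$$E_{K-1}\ge\frac{\log\zeta}{2(K-1)}-O(1).$$

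For large $\zeta$, the annotator $\alpha_{K-1}$ has accuracy at least $0.99$ on every class.

For an arbitrary annotator, $\tau_{kK}$ increases with $k$ once $\zeta^2>\theta$, so it crosses $1/2$ at most once. Given $K-2$ annotators, there is therefore a pair $k,k+1$ between which none of them crosses. Fix one of these annotators. Either both rows put mass at least $1/2$ on answer $K$, or both put mass at least $\alpha_l/(2\theta\sum_{i<K}\alpha_i)$ on every answer $l<K$. In either case $\sum_l\min(\tau_{kl},\tau_{k+1,l})\ge1/(2\theta)$. Hence $E_{K-2}\le\log(2\theta)$, and letting $\zeta\to\infty$ finishes the proof. $\square$

### B.4 Proof of Corollary 3

Simulation implies a Bayes error that is no larger for every prior, so Theorem 1(b) gives the necessity of (M). For sufficiency we use the following result.

**Lemma 5** ([11, Theorem 19]). *Let $P,P'$ be positive stochastic matrices with $K$ rows. Suppose that:*

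1. *$f_s(P)<f_s(P')$ for $s\in\mathcal S$ and $f_s(P)>f_s(P')$ for $s\in\mathcal S^-$, whenever $s\notin\{e_1,\dots,e_K\}$;*
2. *$\max_l\prod_kP_{kl}^{t_k}>\max_l\prod_k(P'_{kl})^{t_k}$ for every $t\in\mathcal V$ with exactly one positive entry;*
3. *$D_{KL}(P_k\|P_j)>D_{KL}(P'_k\|P'_j)$ for all $k\ne j$.*

*Then $n$ independent copies of $P$ simulate $n$ independent copies of $P'$ for all large $n$.*

Assume (M), and choose an integer $q$ with $1/(qR)<\epsilon$. Let $P'$ describe $q$ copies of the crowd. If $P$ describes $qR$ copies of $\bar\alpha$, all three conditions hold with weak inequalities. The first is Lemma 1(ii). The second follows from it by taking $s=e_k+\theta t$, where $t_k>0$, and letting $\theta\to\infty$. The third follows by taking $s=(1-\theta)e_k+\theta e_j$ and differentiating at $\theta=0$.

Now add one more copy of $\bar\alpha$ to $P$. The quantities in the first two conditions multiply under independent products, and those in the third add. Because the rows of $\bar\tau$ are distinct, their Kullback–Leibler divergences are positive, and $f_s(\bar\tau)<1$ on $\mathcal S$ away from the vertices. If $t_k$ is the only positive entry of $t\in\mathcal V$, Jensen's inequality shows that both $\log f_{e_k+t}(\bar\tau)$ and $\log\max_l\prod_j\bar\tau_{jl}^{t_j}$ are at least

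$$\sum_{j\ne k}|t_j|\,D_{KL}(\bar\tau_k\|\bar\tau_j)>0.$$

All the inequalities are therefore strict. By Lemma 5, $(qR+1)\lceil m/q\rceil$ copies of $\bar\alpha$ simulate $m$ copies of the crowd for large $m$. This number is eventually at most $(1+\epsilon)mR$. $\square$
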